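# CROSS GOALING IN DIMER EQUILIBRIA TREATED BY POSITIVE REAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cross goaling problem is to bring one species of a chemical system to a prescribed equilibrium concentration by adding a different species. We treat ideal systems at fixed volume whose species are monomers and dimers, with arbitrary equilibrium constants.

Some such system gives one monomer the free concentrations $v_i$ when another has the distinct free concentrations $u_i$ if, and only if, the matrix $[(v_i+v_j)/(u_i+u_j)]$ is positive definite. The positive limits of the response curves are therefore exactly the positive real functions of electrical network theory. When total doses are prescribed instead, a known slope bound proves to be the only restriction.

With $m\ge2$ monomers, a nonconstant response meets a goal at no more than $2^{m-2}$ doses, and this number is attained for every $m$. For goals on mole fractions in a single ideal phase, the maximum lies between $2^{m-2}$ and $2^{m-1}$. A sharp inequality, independent of $m$, limits the sizes of the oscillations. It leads to a goaling algorithm whose number of response evaluations, on a fixed range, is optimal among deterministic methods up to an additive constant.

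## CHAPTER 1. INTRODUCTION

A desired concentration of one species must often be obtained by adding another. Lidor [11, Section 6.4] showed that goaling a species by adding *that same species* is an ordinary equilibrium problem. For goaling by a different species, which we call *cross goaling*, he found no such reduction and left a search over one parameter. We ask what this search has to contend with. Which response curves can occur? How many doses can meet the same goal? How many ordinary equilibrium problems must be solved? We answer these questions for ideal systems of monomers and dimers at fixed volume.

Such systems describe competing proteins and weakly hybridizing DNA strands. Nikitin [12] used them for computation, and Parres-Gold et al. [13] surveyed their responses numerically. The strongest restrictions known to us are the slope bounds of Akef, Sung, Vanguri and Soloveichik [3]. First, no free concentration changes faster than the dose. Second, none has a larger relative change than the free concentration of the added monomer; see also [18]. We prove a converse to the first bound. The second turns out to be the two-point case of a matrix condition that is necessary and sufficient.

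The tools come mostly from network synthesis. The use of an invariant half-plane in monomer–dimer problems goes back to Heilmann and Lieb [10], and Ajanki, Erdős and Krüger [2] apply it to equations much like ours. In the other direction, Bott and Duffin [6] used a transformation of Richards [15] to build every rational positive real function by positive combinations and reciprocals; see also [7, 19]. We show that dimer equilibria can carry out these operations, and can interpolate exactly, although every bond acts on both of its partners.

Chapter 2 formulates the problem and constructs the systems used later. Chapter 3 determines which data a response curve can fit. Chapter 4 finds the largest number of solutions and bounds the oscillations between them. Chapter 5 presents the algorithm and its lower bound. Our constructions use widely separated constants, and we make no claim that they are practical in the laboratory.

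## CHAPTER 2. FORMULATION AND BASIC CONCEPTS

### 2.1 Notation

Equations are numbered within sections, and (k.j.i) refers to equation (i) of Section k.j. The open right half-plane is $\mathbb H$. A function is *positive real* if it maps $\mathbb H$ holomorphically into $\mathbb H$ and is real on the positive axis. Positive combinations, reciprocals and geometric means $\sqrt f\sqrt g$ of such functions are positive real.

### 2.2 The Dimer System

There are $m\ge2$ subspecies $B_1,\dots,B_m$, with total concentrations $b_i>0$. The species are the monomers $B_i$ and some of the dimers $B_iB_j$, where $i=j$ is allowed. With $A$ the matrix of formula vectors, the equilibrium composition solves

**Problem CPV**

$$\text{Minimize }\ \sum_j x_j(c_j+\log x_j-1)\qquad\text{subject to }\ Ax=b,\quad x\ge0 .$$

This describes an ideal gas mixture at fixed volume and temperature. It is also the limit of Lidor's Problem CPI when an inert solvent is present in large excess.

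Let $t_i$ be the free concentration of $B_i$. By the mass action laws, $B_iB_j$ has concentration $K_{ij}t_it_j$ for $i\neq j$, and $B_iB_i$ has concentration $\frac12K_{ii}t_i^2$. Here $K$ may be any symmetric nonnegative matrix. The mass balance equations become

$$t_i\bigl(1+(Kt)_i\bigr)=b_i,\qquad i=1,\dots,m. \tag{1}$$

The following lemma is essentially known [3, 16].

**Lemma 2.1:** Let $\omega_i\ge1$. The equations $t_i(\omega_i+(Kt)_i)=b_i$ have exactly one positive solution, and their Jacobian there is nonsingular. The solution is the limit of the iteration $t_i\leftarrow b_i/(\omega_i+(Kt)_i)$ started at $t=b$. Solutions for two right-hand sides satisfy $\|t-t^*\|_1\le\|b-b^*\|_1$.

**Proof:** In the variables $\log t_i$ the iteration maps the closed convex set $\{\log t\le\log b\}$ into itself, and this set contains every positive solution. The absolute row sums of its derivative are at most $\kappa/(1+\kappa)$, where $\kappa=\max_i(Kb)_i$. Hence it is a contraction.

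The Jacobian of the equations is $J_{ij}(t)=K_{ij}t_i+\delta_{ij}(\omega_i+(Kt)_i)$. In each column the diagonal entry exceeds the sum of the others by at least 1, so $\|Jz\|_1\ge\|z\|_1$ for all $z$. Since the equations are quadratic, $b-b^*=J(\frac12(t+t^*))(t-t^*)$. □

### 2.3 The Cross Goaling Problem

Fix $r\ne s$. A *dimer system* consists of $K$ and the numbers $b_i$, $i\ne s$. We call $\beta=b_s$ the *dose* and $u=t_s$ the *level*.

**Problem CPX.** Given $v>0$, find the doses at which $t_r=v$.

If the level is prescribed, the equations (2.2.1) with $i\ne s$ have the form of Lemma 2.1, with $\omega_i=1+K_{is}u$. Thus they are an ordinary equilibrium problem, as in [11, Theorem 6.2], and their solution is analytic in $u$. Equation $s$ then gives the dose. By uniqueness, the dose is a continuous bijective function of the level on $(0,\infty)$. We call $f(u)=t_r$ the *response curve*. Solutions of CPX correspond one to one to positive roots of $f(u)=v$.

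### 2.4 Cascades

A *cascade* of length $n$ is a sequence of functions

$$y_k(u)=\frac1{p_k+q_ku+\sum_{j<k}a_{kj}y_j(u)},\qquad k=1,\dots,n, \tag{1}$$

with nonnegative coefficients, not all zero for any $k$. Each $y_k$ is positive real. In a cascade, later members do not act on earlier ones. We imitate this by making each subspecies much scarcer than the preceding one.

**Lemma 2.2:** For every cascade and every $\epsilon>0$ there is a dimer system with $n+1$ subspecies whose response curve is $\eta_n$, where $\eta$ is the positive solution of

$$\eta_k\Bigl(\epsilon+p_k+q_ku+\sum_{j<k}a_{kj}\eta_j+\sum_{l>k}\epsilon^{\,l-k}a_{lk}\eta_l\Bigr)=1,\qquad k=1,\dots,n. \tag{2}$$

Near any positive level, $\eta$ extends analytically to $\epsilon=0$, jointly in $\epsilon$, $u$ and the coefficients. At $\epsilon=0$ it equals $y$.

**Proof:** Let $r=n$, $s=n+1$ and $d_k=p_k+\epsilon$. Put

$$b_k=\frac{\epsilon^{\,k-n}}{d_n},\qquad K_{ks}=\frac{q_k}{d_k},\qquad K_{kj}=\frac{a_{kj}}{b_jd_jd_k}\quad(j<k\le n),$$

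with no other dimers, and substitute $t_k=b_kd_k\eta_k$. Then $t_n=\eta_n$, and $K_{kj}t_kt_j=b_ka_{kj}\eta_k\eta_j$ for $j<k$. Dividing the $k$-th mass balance by $b_k$ gives (2).

At $\epsilon=0$ the system (2) is solved by $y$, and its Jacobian is triangular with diagonal entries $1/y_k$. The implicit function theorem gives an analytic solution nearby. It is positive, so for $\epsilon>0$ it is the equilibrium. □

## CHAPTER 3. PROPERTIES OF RESPONSE CURVES

We first find a necessary condition on response curves, and then show that it is sufficient.

### 3.1 The Pick Matrix

**Proposition 3.1:** For $i\neq s$, the function $t_i(u)$ extends to a positive real function with $\operatorname{Re}(b_i/t_i)\ge1$ on $\mathbb H$.

**Proof:** Run the iteration of Lemma 2.1 with $\omega_i=1+K_{is}u$ and $u\in\mathbb H$. Every denominator has real part at least 1, so the iterates are positive real and bounded by $b_i$. They converge on the positive axis. By Vitali's theorem they converge locally uniformly on $\mathbb H$. The limit has nonnegative real part and satisfies (2.2.1) for $i\ne s$, which gives the inequality. □

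The restriction to dimers matters here. A single trimer $B_rB_sB_s$ gives the response $b_r/(1+ku^2)$, which is not positive real.

Given distinct positive levels $u_1,\dots,u_N$ and positive numbers $v_1,\dots,v_N$, define

$$P(v)=\left[\frac{v_i+v_j}{u_i+u_j}\right]_{i,j=1}^N .$$

Pick's theorem [14] states that $P(v)$ is positive semidefinite if the $v_i$ are the values at the $u_i$ of a holomorphic function with nonnegative real part on $\mathbb H$. We use two further facts.

(i) If the real part is at least $\delta>0$, then $P(v)$ is positive definite. To see this, subtract $\delta$ and note that the Cauchy matrix $[1/(u_i+u_j)]$ is positive definite.

(ii) $P(v)$ and $P(1/v)$ are congruent, through the matrix $\operatorname{diag}(v)$.

The next lemma is Richards' step [15], in the form used by Bott and Duffin [6].

**Lemma 3.2:** Let $N\ge2$ and let $P(v)$ be positive definite. Put $w_i=u_i/u_N$ and $z_i=v_i/v_N$. Then the numbers

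$$g_i=\frac{w_iz_i-1}{w_i-z_i},\qquad i<N,$$

are finite and positive, and their matrix $P(g)$ of order $N-1$ is positive definite. If a positive real function $g$ satisfies $g(u_i)=g_i$ for $i<N$, then

$$h(u)=v_N\left[\frac1{u/u_N+g(u)}+\frac1{u_N/u+1/g(u)}\right] \tag{1}$$

satisfies $h(u_i)=v_i$ for $i\le N$.

**Proof:** The matrix $[(z_i+z_j)/(w_i+w_j)]$ is positive definite, with last diagonal entry 1. The Schur complement of this entry is

$$\frac{z_i+z_j}{w_i+w_j}-\frac{(1+z_i)(1+z_j)}{(1+w_i)(1+w_j)}=\frac{(w_iz_i-1)(w_j-z_j)+(w_jz_j-1)(w_i-z_i)}{(w_i+w_j)(1+w_i)(1+w_j)} .$$

Its diagonal is positive, so $w_i\neq z_i$ and $g_i>0$. It equals $u_NDP(g)D$, where $D=\operatorname{diag}((w_i-z_i)/(1+w_i))$, so $P(g)$ is positive definite. With $w=u/u_N$, the bracket in (1) is $(1+wg)/(w+g)$. This equals 1 at $u_N$ and $z_i$ at $u_i$. □

### 3.2 Goals at Prescribed Levels

**Theorem 3.3:** Let $u_1,\dots,u_N$ be distinct positive levels and let $v_1,\dots,v_N>0$. There is a dimer system with $f(u_i)=v_i$ for all $i$ if, and only if, $P(v)$ is positive definite. In that case $3N$ subspecies suffice.

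**Proof:** Necessity follows from Proposition 3.1 and facts (i) and (ii).

Suppose $P(v)$ is positive definite, so that $P(1/v)$ is also. Apply Lemma 3.2 to the data $1/v_i$ repeatedly until one point remains, and fit that point by a constant. Start a cascade with $y_1=1/u$. Each use of (3.1.1) appends three members,

$$\frac1g,\qquad\frac1{u/u_N+g},\qquad\frac1{u_Ny_1+1/g},$$

and $h$ is a positive combination of the last two. Finally append the reciprocal of the last $h$. The cascade has length $3N-1$, and its last member takes the values $v_i$. Its coefficients are analytic functions of $v$ on the open set where $P(v)$ is positive definite.

Let $V(v,\epsilon)$ be the vector of values $\eta_{3N-1}(u_i)$ given by Lemma 2.2. It is analytic near $\epsilon=0$, and $V(v,0)=v$. By the implicit function theorem, for small $\epsilon>0$ there is a $\tilde v$ near $v$ with $V(\tilde v,\epsilon)=v$. The system built from $\tilde v$ and $\epsilon$ fits the data exactly. □

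**Corollary 3.4:** A positive function on $(0,\infty)$ is a pointwise limit of response curves if, and only if, it extends to a positive real function. The convergence is then locally uniform on $\mathbb H$.

**Proof:** By Harnack's inequality, positive real functions that are bounded at one positive point are locally bounded on $\mathbb H$. Vitali's theorem gives necessity and the last assertion. Conversely, let $\phi$ be positive real and let $u_1,u_2,\dots$ be distinct and dense in $(0,\infty)$. By fact (i) and the theorem, some response curve agrees with $\phi+1/N$ at $u_1,\dots,u_N$. By Vitali's theorem these curves converge to $\phi$. □

In applications the measured species is often a dimer.

**Corollary 3.5:** Some dimer system has a dimer, not containing $B_s$, with concentrations $v_i$ at the levels $u_i$ if, and only if, $P(\sqrt v)$ is positive definite.

**Proof:** For $z,z^*\in\mathbb H$ we have $\operatorname{Re}(\sqrt z\sqrt{z^*})\ge\sqrt{\operatorname{Re}z\,\operatorname{Re}z^*}$. Hence $\sqrt{b_j/t_j}\sqrt{b_k/t_k}$ has real part at least 1, and necessity follows as before.

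For sufficiency, take $b_k=\epsilon^{\,k-n-1}$ in the proof of Lemma 2.2, and add the dimer $B_nB_n$ with $K_{nn}=2/(b_nd_n)^2$. Its concentration is $\eta_n^2$. The only change in (2.4.2) is an added term $2\epsilon\eta_n^2$ in the last equation, so the proof of Theorem 3.3 applies to $\sqrt v$. □

**Example 3.6.** For $N=2$ the condition of Theorem 3.3 reads $|\log(v_1/v_2)|<|\log(u_1/u_2)|$, which is the relative slope bound of [3]. Now take the levels $1,10,100$ and the goals $1,v,1$. The slope bound permits $1/10<v<10$. Lemma 3.2 shows that a system exists exactly when $1/5.05<v<5.05$.

### 3.3 Goals at Prescribed Doses

The level can vary over many decades while the dose hardly changes. For this reason the condition in terms of doses is much weaker.

**Theorem 3.7:** Let $0<\beta_1<\dots<\beta_N$ and let $v_1,\dots,v_N>0$. There is a dimer system with $t_r=v_i$ at dose $\beta_i$ for all $i$ if, and only if,

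$$|v_{k+1}-v_k|<\beta_{k+1}-\beta_k,\qquad k=1,\dots,N-1. \tag{1}$$

In that case $3N$ subspecies suffice.

**Proof:** Necessity, which is essentially in [3], follows from Lemma 2.1. The inequality is strict because $t_s$ also changes.

For sufficiency, define the positive numbers

$$h_k^\pm=\tfrac12\bigl[(\beta_{k+1}-\beta_k)\pm(v_{k+1}-v_k)\bigr],\qquad\sigma_k=\epsilon^{\,2(N-k)+1},$$

where $\sigma_0$ is given by the same formula. Let $b_r=v_1+\sum_kh_k^+$. Introduce a subspecies $E$ in amount $\beta_1$, which binds only $B_s$, with constant $1/\sigma_0$. For $1\le k<N$ introduce $C_k$ in amount $h_k^+$, and $D_k,D_k'$ each in amount $h_k^-$. Their dimers are:

| Dimers | Constant |
|---|---|
| $C_kB_s,\ D_kB_s$ | $1/(\epsilon\sigma_k)$ |
| $C_kB_r,\ D_k'B_r$ | $1/\epsilon$ |
| $D_kD_k'$ | $1/\epsilon^2$ |

Hold $t_s$ at $u_i=\epsilon^{\,2(N-i+1)}$, and hold $t_r$ at a value $\tau$ in a compact subset of $(0,\infty)$. The ratio $z=u_i/\sigma_k$ is at most $\epsilon$ for $k\ge i$, and at least $1/\epsilon$ for $k<i$.

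The subspecies $C_k$ is divided among its free form, $C_kB_r$ and $C_kB_s$ in the proportions $\epsilon:\tau:z$. The amount $y$ of $D_k$ outside $D_kD_k'$ equals that of $D_k'$, and satisfies

$$y^2=(h_k^--y)(\epsilon+z)(\epsilon+\tau).$$

Of these two amounts, the fractions $z/(\epsilon+z)$ and $\tau/(\epsilon+\tau)$ are bound to $B_s$ and $B_r$ respectively. As $\epsilon\to0$, we therefore have the following, up to $o(1)$.

- For $k\ge i$, the $k$-th triple binds $h_k^+$ of $B_r$ and none of $B_s$.
- For $k<i$, it binds $h_k^-$ of $B_r$ and $h_k^++h_k^-$ of $B_s$.
- $E$ binds $\beta_1$ of $B_s$.

The total of $B_r$ is thus $b_r+\tau-v_i+o(1)$, and the total of $B_s$ is $\beta_i+o(1)$. By the intermediate value theorem, $f(u_i)=v_i+o(1)$. By Lemma 2.1, the value $V_i(v)$ of $t_r$ at the exact dose $\beta_i$ is also $v_i+o(1)$.

These estimates are uniform for $v$ in a small closed ball about the target vector $v^*$. For small $\epsilon$, the continuous map $v\mapsto v^*+v-V(v)$ sends the ball into itself. Brouwer's theorem gives a fixed point, at which $V(v)=v^*$. □

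## CHAPTER 4. THE NUMBER OF SOLUTIONS

We bound the multiplicity of solutions first by the size of the system, and then by the range of levels.

### 4.1 The Largest Number of Doses

We use Bézout's inequality [9]: $n$ polynomial equations of degrees at most $e_1,\dots,e_n\ge1$ have at most $e_1\cdots e_n$ isolated solutions in $\mathbb C^n$.

**Theorem 4.1:** If a dimer system with $m$ subspecies has a nonconstant response curve, Problem CPX has at most $2^{m-2}$ solutions. For every $m\ge2$ there are a system and a goal with exactly $2^{m-2}$ solutions.

**Proof:** Put $t_r=v$ in the equations (2.2.1) with $i\ne s$. There remain $m-1$ unknowns. Equation $r$ has degree at most one, and the other $m-2$ equations have degree at most two.

Each positive solution is isolated in $\mathbb C^{m-1}$. Indeed, by Lemma 2.1 and the holomorphic implicit function theorem, every nearby complex solution lies on the curve $t(u)$, and the zeros of $f-v$ are isolated. This proves the upper bound.

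For the lower bound we use Gauss's arithmetic-geometric mean. Let

$$\ell_0=1,\quad h_0=2,\qquad\ell_{k+1}=\sqrt{\ell_kh_k},\quad h_{k+1}=\tfrac12(\ell_k+h_k),$$

and define a cascade of length $m-1$ by

$$L_0=u,\qquad y_{k+1}=1/L_k,\qquad L_{k+1}=\tfrac12(L_k+\ell_kh_k\,y_{k+1}). \tag{1}$$

The map $L\mapsto\frac12(L+\ell_kh_k/L)$ takes every value in $(\ell_{k+1},h_{k+1})$ at two points of $(\ell_k,h_k)$, with nonzero derivative at both. Hence $y_{m-1}=1/L_{m-2}$ takes any given $v\in(1/h_{m-2},1/\ell_{m-2})$ at $2^{m-2}$ points, with nonzero derivative. By Lemma 2.2 these simple roots persist for small $\epsilon>0$, in a system with $m$ subspecies. □

The same doubling is used for iteration parameters by Wachspress [17]. Zadeh's networks [20] show a comparable doubling in linear programming.

### 4.2 Goals on Mole Fractions

In Lidor's Problem CPI with a single ideal phase, the $t_i$ are mole fractions. With $\lambda$ the reciprocal of the total number of moles, the equilibrium conditions are

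$$t_i\bigl(1+(Kt)_i\bigr)=\lambda b_i,\qquad\sum_it_i+\tfrac12t'Kt=1. \tag{1}$$

They have a unique positive solution [11, Corollary 5.12].

**Theorem 4.2:** Over all single-phase systems (1) with $m\ge2$ subspecies and all goals, the largest number of doses giving $t_r=v$ lies between $2^{m-2}$ and $2^{m-1}$.

**Proof:** Let $\hat x$ be the vector of all mole fractions. The Jacobian of (1) in $(\log t,\lambda)$ is

$$\begin{bmatrix}G&-b\\ \lambda b'&0\end{bmatrix},\qquad G=A\operatorname{diag}(\hat x)A'.$$

It is nonsingular because $G$ is positive definite. Thus $t_r$ is analytic in the dose. It is not constant, since $0<t_r\le\lambda b_r\le2b_r/b_s$. As before, the solutions with $t_r=v$ are isolated in the complex solution set. Equation $r$ expresses $\lambda$ as an affine function of the remaining $t_i$, and equation $s$ determines the dose. There remain $m-1$ equations of degree at most two in $m-1$ unknowns, which gives the upper bound.

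For the lower bound take the cascade (4.1.1), in which all $p_k=0$ and $y_1=1/u$. With $r=m-1$ and $s=m$, put

$$b_k=\epsilon^{\,k-1},\quad K_{ks}=\frac{q_k}{\epsilon^2},\quad K_{kj}=\frac{a_{kj}}{\epsilon^2b_j}\ \ (j<k),\quad t_s=\epsilon u,\quad t_k=\epsilon b_k\eta_k .$$

The mass balances with $k\neq s$ become (2.4.2) with right-hand side $\lambda$. The last equation of (1) becomes $u\eta_1=1$, plus $\epsilon$ times a polynomial. At $\epsilon=0$ this equation and the first balance give $\lambda=1$, and the system is again triangular with solution $y$. Hence for small $\epsilon$ the goal $t_r=\epsilon b_rv$ is met at $2^{m-2}$ different values of $u$. By uniqueness of equilibrium their doses are different. □

We have not closed the factor of two in this theorem. From now on the volume is again fixed.

### 4.3 Zolotarev Functions

This section collects classical facts; see [4] and [5, Chapter 5]. Let $Q$ be the open first quadrant. For each $\rho>1$ there is a unique number $W(\rho)$ such that the rectangle

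$$\Gamma_\rho=\{0<\operatorname{Re}\zeta<W(\rho),\ \ 0<\operatorname{Im}\zeta<\pi/2\}$$

has a conformal map $\varphi_\rho$ onto $Q$ sending the corners $0,\ W,\ W+i\pi/2,\ i\pi/2$ to $1,\ \rho,\ \infty,\ 0$. The top side goes to the imaginary axis. In terms of the complete elliptic integral $\mathbf K$ and the modulus $k=\sqrt{1-\rho^{-2}}$,

$$W(\rho)=\frac\pi2\,\frac{\mathbf K(k)}{\mathbf K(1/\rho)},\qquad\varphi_\rho(\zeta)=\frac1{\operatorname{dn}(\mathbf K(k)\zeta/W(\rho),\,k)} .$$

The function $W$ increases continuously from $0$ to $\infty$, and

$$W(\rho)=\log4\rho+o(1)\quad(\rho\to\infty),\qquad\frac1{W(1+\epsilon)}=\frac2{\pi^2}\log\frac8\epsilon+o(1)\quad(\epsilon\to0). \tag{1}$$

By reflection, $\varphi_\rho$ maps the strip $|\operatorname{Im}\zeta|<\pi/2$ onto $\mathbb H$. Two points have the same image exactly when $\zeta^*\equiv\pm\zeta$ modulo $2W(\rho)$. Also $\varphi_\rho(W(\rho)/2)=\sqrt\rho$.

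Given $R>1$ and an integer $N\ge1$, define $\rho$ by

$$N\,W(\rho)=W(R). \tag{2}$$

Then $Z(\varphi_R(\zeta))=\varphi_\rho(\zeta)$ defines a positive real function $Z$, the Zolotarev function. On $[1,R]$ it runs monotonically between $1$ and $\rho$ exactly $N$ times. Put

$$u_i=\varphi_R\bigl((i-\tfrac12)W(\rho)\bigr),\qquad\Pi(u)=\prod_{i=1}^N\frac{u-u_i}{u+u_i}. \tag{3}$$

The function $(Z-\sqrt\rho)/(Z+\sqrt\rho)$ has exactly the simple zeros $u_i$, and its modulus tends to 1 at the boundary of $\mathbb H$. It therefore equals $\pm\Pi$. Consequently

$$\max_{[1,R]}|\Pi|=\frac{\sqrt\rho-1}{\sqrt\rho+1}, \tag{4}$$

and the maximum is attained with alternating signs at $N+1$ points.

### 4.4 The Size of the Oscillations

We choose units so that the range of levels is $[1,R]$.

**Theorem 4.3:** Let $f$ be a nonconstant response curve, or any nonconstant positive real function. Divide $[1,R]$ into the maximal intervals $I_j$ on which $f$ is monotone. Let $\rho_j$ be the ratio of the largest to the smallest value of $f$ on $I_j$. Then

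$$\sum_jW(\rho_j)\le W(R). \tag{1}$$

Conversely, if $\rho^*>1$ and $NW(\rho^*)<W(R)$, some dimer system has at least $N$ such intervals with $\rho_j>\rho^*$.

**Proof:** We use the length–area method [1]. Let $f_j$ be the multiple of $f$ or of $1/f$ that increases from $1$ to $\rho_j$ on $I_j$. For $0<x<W(\rho_j)$, consider the arc $y\mapsto\varphi_{\rho_j}(x+iy)$, $0\le y<\pi/2$. Exclude the countably many $x$ whose arcs contain a critical value of $f_j$. Lift each remaining arc through $f_j$, starting in $I_j$, to a maximal curve $\gamma_x(y)$, $0\le y<y_x\le\pi/2$.

The lift enters $Q$, because $f_j'>0$ at its starting point. It stays in $Q$, because $f_j$ is real on the real axis. As $y\to y_x$ it leaves every compact subset of $\mathbb H$. For at an accumulation point in $\mathbb H$, the value of $f_j$ would be $\varphi_{\rho_j}(x+iy_x)\in\mathbb H$. This would force $y_x<\pi/2$, and the local inverse of $f_j$ would extend the lift. Hence $\varphi_R^{-1}\circ\gamma_x$ runs from the bottom of $\Gamma_R$ to its top, and has length at least $\pi/2$.

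Continuation of $\Psi_j=\varphi_R^{-1}\circ f_j^{-1}\circ\varphi_{\rho_j}$ upward along vertical segments defines a holomorphic map on an open subset of $\Gamma_{\rho_j}$. It is injective, since $f_j\circ\varphi_R\circ\Psi_j=\varphi_{\rho_j}$. By the Cauchy–Schwarz inequality its image has area

$$\int_0^{W(\rho_j)}\!\!\int_0^{y_x}|\Psi_j'|^2\,dy\,dx\ \ge\ \int_0^{W(\rho_j)}\frac{(\pi/2)^2}{y_x}\,dx\ \ge\ \frac\pi2W(\rho_j).$$

The area of $\Gamma_R$ is $\frac\pi2W(R)$, so (1) follows once the images are shown to be disjoint.

Suppose that lifts from two different intervals meet. On each lift $\operatorname{Im}f$ has a constant sign, so the two signs agree, and after replacing $f$ by $1/f$ if necessary they are positive. The lifts then contain a simple arc through $Q$ that joins interior points $a<a^*$ of the two intervals, and on which $\operatorname{Im}f\ge0$. This arc and $[a,a^*]$ bound a domain in $Q$. By the minimum principle, $\operatorname{Im}f\ge0$ in the domain. Therefore $f'\ge0$ on $(a,a^*)$, contrary to the maximality of the intervals.

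For the converse, define $\rho>\rho^*$ by (4.3.2). By Corollary 3.4, response curves approximate $Z$ together with its derivative on $[1,R]$. A close enough approximant is monotone, with ratio above $\rho^*$, on a subinterval of each of the $N$ monotone pieces of $Z$. The directions alternate. □

**Example 4.4.** We have $W(10^6)\approx15.20$ and $W(1.1)\approx1.114$. Over six decades of level, a response can therefore make 13 monotone swings by a factor of at least $1.1$, and no system of any size can make 14. The slope bound alone would allow 144.

## CHAPTER 5. A GOALING ALGORITHM

One evaluation of $f$ costs one ordinary equilibrium problem. This chapter determines how many evaluations cross goaling requires.

### 5.1 The Algorithm

Sampling at the zeros of an extremal Blaschke product is a standard idea in the recovery of analytic functions [8]. Here the bound on relative error requires no information about $K$, $b$ or $m$.

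**Algorithm ZGA**

1. Given $R$ and $N$, compute $\rho$ and $u_1,\dots,u_N$ from (4.3.2) and (4.3.3).
2. Solve $N$ equilibrium problems to obtain $f(u_1),\dots,f(u_N)$.
3. Use Lemma 3.2 to construct a rational positive real function $g$ with the same values.
4. If $v/\rho\le g(u)\le\rho v$ for some $u\in[1,R]$, return such a $u$. Otherwise report that the goal cannot be met on $[1,R]$.

Step 3 is possible by Theorem 3.3. One further equilibrium problem converts the returned level to a dose. We assume exact arithmetic throughout.

**Theorem 5.1:** For every dimer system, $1/\rho\le f/g\le\rho$ on $[1,R]$. Hence a negative report is correct, and a returned level has $f(u)$ within a factor $\rho^2$ of $v$.

**Proof:** The function $\chi=\sqrt f\sqrt{1/g}$ is positive real and equals 1 at each $u_i$. So $(\chi-1)/(\chi+1)$ is bounded by 1 on $\mathbb H$ and vanishes at each $u_i$. By the Schwarz lemma its modulus is at most $|\Pi|$. Now (4.3.4) gives $\rho^{-1/2}\le\chi\le\rho^{1/2}$ on $[1,R]$. □

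**Example 5.2.** Since $W(10^6)/W(1.001)\approx27.7$, twenty-eight equilibrium problems determine the whole response over six decades to within $0.1\%$. The number of species is irrelevant.

### 5.2 Optimality

Consider deterministic methods that learn about the system only through values of $f$, at positive levels that may be chosen adaptively. A method has *tolerance* $\tau>1$ if, for every dimer system and every goal $v$, it does one of two things. Either it returns $u\in[1,R]$ with $v/\tau\le f(u)\le\tau v$, or it correctly reports that $f\neq v$ on $[1,R]$. Let $N^*$ be the least worst-case number of evaluations of such a method.

**Theorem 5.3:**

$$\frac{W(R)}{W(\tau^2)}\ \le\ N^*\ \le\ \left\lceil\frac{W(R)}{W(\sqrt\tau)}\right\rceil .$$

In particular, for fixed $R$ and $\tau=1+\epsilon$ with $\epsilon\to0$,

$$N^*=\frac{2}{\pi^2}\,W(R)\log\frac1\epsilon+O(1).$$

**Proof:** The upper bound is Theorem 5.1. The last formula follows from the two bounds and (4.3.1).

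For the lower bound, constant response curves show that $N^*\ge1$. Take $N=N^*$ in (4.3.2) and suppose that $\tau<\sqrt\rho$. Choose $v\in(\tau,\sqrt\rho)$. Run the method on a system in which $B_r$ is inert and $f\equiv1$. It must report that the goal cannot be met. Let $\tilde u_1,\dots,\tilde u_N$ be the levels it examined, with arbitrary levels added if it used fewer. Put $\tilde\Pi(u)=\prod_i(u-\tilde u_i)/(u+\tilde u_i)$.

We claim that $|\tilde\Pi(u^*)|\ge(\sqrt\rho-1)/(\sqrt\rho+1)$ for some $u^*\in[1,R]$. Otherwise the alternation in (4.3.4) gives $\Pi-\tilde\Pi$ at least $N$ positive zeros. But over the denominator $\prod_i(u+u_i)(u+\tilde u_i)$, its numerator is a nonzero odd polynomial of degree at most $2N-1$. Such a polynomial has at most $N-1$ positive zeros.

We can therefore choose $\theta\in(-1,1)$ so that

$$h=\frac{1+\theta\tilde\Pi}{1-\theta\tilde\Pi}$$

satisfies $h(u^*)=v$. This function equals 1 at every $\tilde u_i$, and its real part on $\mathbb H$ is at least $(1-|\theta|)/(1+|\theta|)$. By fact (i) of Section 3.1 and Theorem 3.3, some dimer system agrees with $h$ at $u^*$ and at all the $\tilde u_i$. On this system the method sees the same values and makes the same report, which is false. Hence $\rho\le\tau^2$, and (4.3.2) gives the lower bound. □

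## REFERENCES

[1] Ahlfors, L. V., *Conformal Invariants*, McGraw-Hill, New York (1973).

[2] Ajanki, O., Erdős, L. and Krüger, T., "Quadratic Vector Equations on Complex Upper Half-Plane," *Mem. Amer. Math. Soc.* 261 (2019).

[3] Akef, H., Sung, C.-Y., Vanguri, A. and Soloveichik, D., "Amplification at Equilibrium: Structural and Thermodynamic Limitations, and Implementation," arXiv:2604.04285 (2026).

[4] Akhiezer, N. I., *Elements of the Theory of Elliptic Functions*, Amer. Math. Soc. (1990).

[5] Anderson, G. D., Vamanamurthy, M. K. and Vuorinen, M., *Conformal Invariants, Inequalities, and Quasiconformal Maps*, Wiley, New York (1997).

[6] Bott, R. and Duffin, R. J., "Impedance Synthesis without Use of Transformers," *J. Appl. Phys.* 20 (1949), 816.

[7] Cohen, N. and Lewkowicz, I., "Convex Invertible Cones and Positive Real Analytic Functions," *Linear Algebra Appl.* 425 (2007), 797–813.

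[8] Fisher, S. D. and Micchelli, C. A., "The n-Width of Sets of Analytic Functions," *Duke Math. J.* 47 (1980), 789–801.

[9] Fulton, W., *Intersection Theory*, Springer (1984).

[10] Heilmann, O. J. and Lieb, E. H., "Theory of Monomer-Dimer Systems," *Comm. Math. Phys.* 25 (1972), 190–232.

[11] Lidor, G., "Chemical Equilibrium Problems Treated by Geometric and Transcendental Programming," Technical Report 75-8, Department of Operations Research, Stanford University (1975).

[12] Nikitin, M. P., "Non-complementary Strand Commutation as a Fundamental Alternative for Information Processing by DNA and Gene Regulation," *Nature Chemistry* 15 (2023), 70–82.

[13] Parres-Gold, J., Levine, M., Emert, B., Stuart, A. and Elowitz, M. B., "Contextual Computation by Competitive Protein Dimerization Networks," *Cell* 188 (2025).

[14] Pick, G., "Über die Beschränkungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden," *Math. Ann.* 77 (1916), 7–23.

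[15] Richards, P. I., "A Special Class of Functions with Positive Real Part in a Half-Plane," *Duke Math. J.* 14 (1947), 777–786.

[16] van Dorp, M. G. A., Berger, F. and Carlon, E., "Computing Equilibrium Concentrations for Large Hetero-dimerization Networks," arXiv:1110.2616 (2011).

[17] Wachspress, E. L., "Optimum Alternating-Direction-Implicit Iteration Parameters for a Model Problem," *J. SIAM* 10 (1962), 339–350.

[18] Wentworth, E. and Wentworth, J., "Computational Limitations of First-Order Repressor Systems," arXiv:1608.03047 (2016).

[19] Youla, D. C. and Saito, M., "Interpolation with Positive-Real Functions," *J. Franklin Inst.* 284 (1967), 77–108.

[20] Zadeh, N., "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," *Math. Programming* 5 (1973), 255–266.
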